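\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsmath}
\newcommand{\rr}{\mathcal{O}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\norm}[2]{\Vert #1 \Vert_{#2}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Sparsity from a Single Identity:\\ A Short Proof for Loss Localisation in Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the inference of link losses from path losses measured over a tree. Arya and Veitch showed that the non-negative solution of least $\ell_1$ norm is unique and is also sparsest. They determined when it is the only sparsest solution, and when it is the true one. Their proof follows an algorithm as it transforms an arbitrary solution. We give a direct proof of all these statements, for every tree and every observation. The links are partitioned into chains, one per receiver, and a single telescoping identity gives the loss that any solution places on each chain. The same chains handle noisy observations. There they confirm the known $\ell_1$ algorithm and provide a linear time replacement for the $\ell_0$ algorithm, which we show is not always optimal.
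\end{abstract}

\section{Introduction}

A server can measure the loss on the path to each of its clients, but which links are responsible? The paths form a tree with more links than leaves, so many explanations fit the same data. One may prefer the explanation with the fewest lossy links (least $\ell_0$), or the one with the least total loss (least $\ell_1$). For a general linear system the two can disagree, and the first is hard to compute.

For trees, Arya and Veitch \cite{av} settled the matter. Their main result has three parts.

\noindent\textbf{Hardness:} There is exactly one solution $\x^*$ of least $\ell_1$ norm. It is also sparsest, and can be computed in linear time.

\noindent\textbf{Uniqueness:} No other solution is as sparse precisely when each lossy internal link of $\x^*$ has at least two lossless child links.

\noindent\textbf{Recovery:} The true loss vector equals $\x^*$ precisely when it has a lossless child link at each internal node.

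Our contribution is a simpler proof. From each internal node, continue towards a receiver of least loss below it. This cuts the tree into disjoint chains. On each chain $\x^*$ uses at most one link, and every solution must place at least as much loss on that chain as $\x^*$ does. Adding over the chains gives the $\ell_1$ result, and counting them gives the $\ell_0$ result.

Section~\ref{sec:related} reviews earlier work and section~\ref{sec:model} sets up the problem. The proof is in sections~\ref{ssec:local} and~\ref{ssec:global}, and relies on no outside result. Section~\ref{sec:noise} extends the method to noisy observations, and section~\ref{sec:comp} compares it with the original argument.

\section{Related Work}
\label{sec:related}

In network tomography, Duffield \cite{duffield} finds the smallest set of bad links that explains good/bad observations on a tree, and Xu, Mallada and Tang \cite{xmt} study sparse recovery from paths in general graphs. Similar problems arise elsewhere. Agarwal et al.\ \cite{agarwal} explain leaf values in a hierarchy using the fewest non-zero weights, which may have either sign. Parsimony with changes allowed in one direction only goes back to Camin and Sokal \cite{cs} in phylogenetics.

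The tools we use are not new. Cutting a tree into paths by choosing a child at each node is a standard device \cite{st}, and choosing the child with the most extreme leaf is the elder rule of persistent homology \cite{eh}. Erd\H{o}s and Sz\'ekely \cite{es} use systems of paths to certify the minimum number of changes on a leaf-coloured tree. Karloff et al.\ \cite{kkmr} follow randomly chosen children to a leaf and charge the resulting paths against an optimum, obtaining an approximation algorithm for a signed problem on two trees. Our observation is that, for non-negative losses, the elder rule makes such a path bound exact for both norms at once, with an explicit remainder that decides uniqueness.

Closest to this paper is \cite{av} itself, which contains the only earlier proof we know of. Theorem~1, its two corollaries, the formula for $\x^*$, the noise model and the top-down pass of section~\ref{sec:noise} are all due to its authors. Our references to their statements are to the arXiv version.

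\section{The Noiseless Problem and its Solutions}
\label{sec:model}

\subsection{Model Definition}

Consider a finite tree with root $\rr$, a set $R$ of $m$ leaves (receivers), and $n$ links. The root has one child. All other non-leaf nodes are \emph{internal} and have at least two children. We write $f(i)$ for the father of node $i$, $c(i)$ for its children, and $R(i)$ for the leaves at or below it. The link from $f(i)$ to $i$ is called link $i$.

Link $i$ has \emph{loss} $x_i=-\log(1-b_i)\ge0$, where $b_i<1$ is its loss probability. It is \emph{lossy} if $x_i>0$ and \emph{lossless} otherwise. For independent links, loss adds along paths. Let $z_i$ be the total loss from the root to node $i$, so that
\[
 z_\rr=0,\qquad x_i=z_i-z_{f(i)} .
\]
Given observations $\y\in[0,\infty)^R$, a \emph{solution} is a vector $\x\ge0$ with $z_j=y_j$ for all $j\in R$. Its number of lossy links is $\norm{\x}{0}$ and its total loss is $\norm{\x}{1}$.

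\subsection{System Solution}

Define
\begin{equation}
 \gamma_\rr=0,\qquad \gamma_i=\min_{j\in R(i)}y_j,\qquad x^*_i=\gamma_i-\gamma_{f(i)}
 \label{eq:star}
\end{equation}
for $i\ne\rr$. Since $\gamma$ never decreases down the tree and equals $\y$ at the leaves, $\x^*$ is a solution. At internal nodes $\gamma_i=\min_{k\in c(i)}\gamma_k$, so one upward pass computes $\x^*$ in $O(n)$ steps.

Any solution $\x$ has $z_i\le y_j$ for all $j\in R(i)$. Hence its \emph{deficits} satisfy
\[
 d_i:=\gamma_i-z_i\ \ge\ 0 .
\]
They vanish at the root and the leaves, and they vanish everywhere if and only if $\x=\x^*$.

\section{Regularising the Solution using Chains}

\subsection{Local Analysis: One Chain}
\label{ssec:local}

Let each internal node choose one child as its \emph{heir}. Links that are not heirs, including the top link, are \emph{heads}. Following heirs from a head $k$ down to a leaf gives a set of links $C_k$, the \emph{chain} of $k$, which includes $k$ itself. The chains partition the links, and there is one for each leaf.

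We choose the heir of $i$ to be a child with the same value of $\gamma$ as $i$, breaking ties arbitrarily. Then heirs are lossless in $\x^*$, and the leaf $j$ of $C_k$ has $y_j=\gamma_k$. For every solution $\x$ and every head $k$, telescoping gives
\begin{equation}
 \boxed{\ \sum_{i\in C_k}x_i\;=\;\gamma_k-z_{f(k)}\;=\;x^*_k+d_{f(k)}\ }
 \label{eq:chain}
\end{equation}

\subsection{Global Analysis: All Chains}
\label{ssec:global}

\noindent\textbf{Theorem 1 (Arya and Veitch).} \emph{For every tree and every $\y$, the solution $\x^*$ has the following four properties.}

\smallskip
\noindent 1. \emph{Minimal $\ell_1$ and its uniqueness}: Every solution $\x\ne\x^*$ has $\norm{\x}{1}>\norm{\x^*}{1}$.

\noindent\emph{Proof}: Summing (\ref{eq:chain}) over the heads $k$ gives $\norm{\x}{1}=\norm{\x^*}{1}+\sum_k d_{f(k)}$. Some internal node has a positive deficit and, having at least two children, it is the father of a head. \eop

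\smallskip
\noindent 2. \emph{Minimal $\ell_0$}: Every solution $\x$ has $\norm{\x}{0}\ge\norm{\x^*}{0}$, and $\norm{\x^*}{0}\le m$.

\noindent\emph{Proof}: Each lossy link $k$ of $\x^*$ is one of the $m$ heads. By (\ref{eq:chain}), $\x$ has a lossy link in $C_k$, and these chains are disjoint. \eop

\smallskip
\noindent 3. \emph{Uniqueness for $\ell_0$}: $\x^*$ is the only sparsest solution if and only if each of its lossy internal links has at least two lossless child links.

\noindent\emph{Proof}: Assume the condition and let $\x\ne\x^*$ be a solution. A node $i$ of least depth with $d_i>0$ is internal and has $x^*_i=x_i+d_i>0$. It therefore has a child $k$, other than its heir, with $x^*_k=0$. By (\ref{eq:chain}), $\x$ has loss $d_i>0$ on $C_k$. This chain was not counted in property~2, so $\norm{\x}{0}>\norm{\x^*}{0}$.

If the condition fails at $i$, the heir is the only lossless child of $i$. Remove the loss $x^*_i$ from link $i$ and add it to each child link. This gives a different solution of equal sparsity. \eop

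\smallskip
\noindent 4. \emph{Recovery}: A solution $\x$, for instance the true one, equals $\x^*$ if and only if it has a lossless child link at every internal node.

\noindent\emph{Proof}: In $\x^*$ the heirs are lossless. Conversely, following lossless child links from an internal node $i$ to a leaf $j$ gives $z_i=y_j\ge\gamma_i$, so $d_i=0$. \eop

\smallskip
This proves the theorem. The condition in property~3 is what \cite{av} expresses by calling each local complex of $\x^*$ uniquely sparse. Their degree criterion and the correctness of their algorithm follow at once.

\smallskip
\noindent\emph{Corollary 1}: If a solution has at least two lossless links incident on every internal node, then it is $\x^*$ and is the only sparsest solution.

\noindent\emph{Proof}: At least one of the two links at $i$ is a child link, so property~4 applies. If link $i$ is lossy then both are, so property~3 applies. \eop

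\smallskip
The UpSparse algorithm of \cite{av} starts from any solution and visits the internal nodes from the deepest upwards. At $i$ it subtracts $\min_{k\in c(i)}x_k$ from each child link and adds it to link $i$.

\smallskip
\noindent\emph{Corollary 2}: UpSparse always outputs $\x^*$.

\noindent\emph{Proof}: The step at $i$ yields a solution with a lossless child link at $i$, and no later step touches that link. Apply property~4. \eop

\subsection{Locating the Alternative Solutions}

The identity also shows exactly where ambiguity remains. For a lossy link $k$ of $\x^*$, start at $k$ and move down $C_k$ for as long as the current node has exactly one lossless child link in $\x^*$. Let $S_k$ be the set of links visited, including the first and the last.

\smallskip
\noindent\textbf{Proposition 1.} \emph{The supports of the sparsest solutions are exactly the sets formed by choosing one link from each $S_k$. Each support determines its solution, so there are $\prod_k|S_k|$ sparsest solutions.}

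\noindent\emph{Proof}: By the proof of property~2, a sparsest $\x$ has one lossy link $k'$ in each $C_k$ with $x^*_k>0$, and no others. Their values are then fixed by (\ref{eq:chain}), from the top down. A node $i$ of $C_k$ strictly above $k'$ has $z_i=z_{f(k)}\le\gamma_{f(k)}<\gamma_i$. By (\ref{eq:chain}), each chain whose head is a child of $i$ carries loss in $\x$, and hence also in $\x^*$. The heir is thus the only child of $i$ that is lossless in $\x^*$, and so $k'\in S_k$.

Conversely, choose one link in each $S_k$, and call the nodes of $S_k$ strictly above it \emph{skipped}. Working downwards, set $z_i=z_{f(i)}$ at skipped nodes and $z_i=\gamma_i$ elsewhere. Then $z\le\gamma$ and no leaf is skipped, so this defines a solution. A lossy link of this solution is not skipped, and is either lossy in $\x^*$ or the heir of a skipped node. In both cases it is a chosen link. By property~2, every chosen link must then be lossy, and the solution is sparsest. \eop

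\smallskip
\noindent\emph{Example}: Let the top link $a$ have children $b$ and leaf $3$, and let $b$ have leaves $1$ and $2$ as children. For $\y=[2,3,1]$ the chains are $\{a,3\}$, $\{b,1\}$ and $\{2\}$, and (\ref{eq:chain}) reads
\[
 x_a+x_3=1,\quad x_b+x_1=1+d_a,\quad x_2=1+d_b .
\]
Both norms have minimum $3$, and there are $2\cdot2\cdot1=4$ sparsest solutions.

\section{The Noisy Problem}
\label{sec:noise}

Now each receiver reports an interval $[y^\ell_j,y^u_j]$, where $0\le y^\ell_j\le y^u_j$ and only $y^u_j$ may be infinite. A solution is any $\x\ge0$ with $z_j\in[y^\ell_j,y^u_j]$ for all $j\in R$. Define $\gamma$ as in (\ref{eq:star}) using the upper endpoints, so that every solution again has $z\le\gamma$.

\subsection{Local Analysis}

Write $[s]^+=\max(s,0)$. However the heirs are chosen, a chain $C_k$ with leaf $j$ satisfies
\begin{equation}
 \sum_{i\in C_k}x_i=z_j-z_{f(k)}\ \ge\ [\,y^\ell_j-\gamma_{f(k)}]^+
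 \label{eq:noisy}
\end{equation}
in every solution. The new feature is that the two norms call for different heirs.

\subsection{Global Analysis}

Take finite \emph{targets} $t_i\in[0,\gamma_i]$, with $t_j=y^\ell_j$ at the leaves. The top-down pass of the UpSparse$^+$ algorithm \cite{av} sets
\[
 \hat z_\rr=0,\quad \hat z_i=\max(\hat z_{f(i)},t_i),\quad \hat x_i=\hat z_i-\hat z_{f(i)} .
\]
As $\gamma$ never decreases down the tree, $t\le\hat z\le\gamma$, and so $\hat\x$ is a solution.

\smallskip
\noindent\textbf{Theorem 2.} \emph{Each norm is minimised by $\hat\x$ for the targets given below. In both cases one upward and one downward pass suffice, for a total of $O(n)$ steps.}

\smallskip
\noindent 1. \emph{Minimal $\ell_1$} (as in \cite{av}): Take $t_i=\min(M_i,\gamma_i)$, where $M_i=\max_{j\in R(i)}y^\ell_j$.

\noindent\emph{Proof}: Choose heirs that preserve $M$. Let $C_k$ have leaf $j$, and let $p=f(k)$. The largest target on $C_k$ is $y^\ell_j$, so $\hat\x$ has loss $[y^\ell_j-\hat z_p]^+$ on it. Since $\hat z_p\ge t_p\ge\min(y^\ell_j,\gamma_p)$, this is at most the bound in (\ref{eq:noisy}). Sum over the chains. \eop

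\smallskip
\noindent 2. \emph{Minimal $\ell_0$}: At internal nodes take
\begin{equation}
 t_i=\max\{t_k:\ k\in c(i),\ t_k\le\gamma_i\}.
 \label{eq:target}
\end{equation}
\emph{Proof}: The set is non-empty, since a child with $\gamma_k=\gamma_i$ qualifies. Choose heirs that preserve $t$, so that only heads can be lossy in $\hat\x$. If a head $k$ is lossy then $t_k>t_{f(k)}$. This forces $t_k>\gamma_{f(k)}$, by (\ref{eq:target}) or because $t_\rr=\gamma_\rr=0$. The leaf $j$ of $C_k$ has $y^\ell_j=t_k$, so by (\ref{eq:noisy}) every solution has a lossy link in $C_k$. Count these chains. \eop

\subsection{Why the Targets Must Change}

For $\ell_0$, UpSparse$^+$ uses $t_i=\max\{y^\ell_j:j\in R(i),\ y^\ell_j\le\gamma_i\}$ in place of (\ref{eq:target}), at a stated cost of $O(n^2)$. Property~2 in section~V-B of \cite{av} asserts that the output is sparsest. This can fail.

On the tree of our example, give leaves $1,2,3$ the intervals $[2,2]$, $[1,2]$, $[0,1]$. Their rule gives $t_a=1$ and $t_b=2$, and hence two lossy links, $x_a=x_b=1$. Yet $x_b=2$ alone is a solution. The loss at $a$ was introduced for the sake of leaf~2, which link $b$ serves in any case. Rule (\ref{eq:target}) gives $t_a=0$ and finds the sparser solution.

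The example also contradicts property~4 of that section, on least $\ell_1$ among the sparsest solutions, because the extra step prescribed there leaves this output unchanged. We make no claim about that combined criterion. The noiseless results of \cite{av} are unaffected.

\section{Comparisons}
\label{sec:comp}

The proof of Theorem~1 in \cite{av} has four stages. It first classifies the states of a node and its incident links as up, down or mixed. An induction over levels then identifies the output of UpSparse. A second pass through the algorithm tracks both norms along the intermediate solutions. Finally, uniqueness for $\ell_0$ is obtained by arguing back from a run of the algorithm to a local move at $\x^*$.

Identity (\ref{eq:chain}) replaces these stages with one direct comparison between $\x$ and $\x^*$. The saving comes from the choice of building block. Neighbouring nodes share a link, so a change at one disturbs the other and the order of changes matters. Chains share no links, so their bounds simply add. In the noisy case the same feature removes the induction on the height of the tree and the case analysis at its base.

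The argument is also not tied to these two norms. If $\phi$ is non-decreasing and subadditive with $\phi(0)=0$, then (\ref{eq:chain}) gives
\[
 \sum_{i\in C_k}\phi(x_i)\ \ge\ \phi\Big(\sum_{i\in C_k}x_i\Big)\ \ge\ \phi(x^*_k),
\]
so $\x^*$ minimises $\sum_i\phi(x_i)$ in the noiseless problem. This covers every $\ell_p$ with $0<p\le1$. Taking $\phi(s)=1-e^{-s}$, it also covers the sum of the loss probabilities themselves.

\section{Conclusion}

A tree of path measurements splits into one chain per receiver, and $\x^*$ places the least possible loss on every chain simultaneously, using at most one link of each. This explains why $\ell_0$ and $\ell_1$ agree on trees, and the excess loss on the chains decides uniqueness. Under noise each norm still has an exact certificate made of chains, but the two partitions need no longer be the same.

\end{document}
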